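# A Short Proof That Learning Reward and Policy Jointly Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment with Integrated Human Feedback (AIHF) fits a reward to demonstrations and preferences by alternating one policy step with one stochastic gradient step. Li et al. (2024) showed that, over $K$ iterations, its average policy error and average squared gradient are $\mathcal O(K^{-1/2})$. We give a short, self-contained proof of their theorem for its whole range of stepsizes. The objective equals a smooth sampled loss minus the suboptimality gap of the current policy, and this gap is quadratically small. One inequality then replaces the separate arguments for the gradient formula, the smoothness of the objective and the bias of the estimator. The proof needs no ergodicity assumption, and it also improves the policy error to $\mathcal O(K^{-1})$.

## 1 Introduction

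Demonstrations and pairwise comparisons both carry information about what people want from a model. The AIHF method of Li et al. (2024) uses them together in a bi-level problem. The lower level finds the KL-regularized optimal policy for a reward. The upper level chooses the reward to maximize the likelihood of both kinds of data. Their main theorem (Theorem 4.1) states that one policy update per reward update suffices to approach stationarity.

Their proof studies how derivatives depend on the policy. It differentiates the optimal value function, proves that the resulting gradient is Lipschitz, and bounds the error caused by sampling from a suboptimal policy. The last two steps rely on an imported perturbation bound for the visitation measures of ergodic chains.

These steps can be avoided by comparing function values. With the sampling policy frozen, the reward update is an unbiased gradient step on an explicit smooth function. That function differs from the true objective by a constant and a discounted sum of KL divergences. A KL divergence is of second order in the difference of log-probabilities, so it can be absorbed into the Taylor remainder and never has to be differentiated.

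**Contribution.** We prove both conclusions of the theorem from three short lemmas. Beyond calculus and elementary probability, the only outside result used is the contraction mapping theorem, which defines the optimal policy. The ergodicity assumption and the factor $\sqrt{|\mathcal S||\mathcal A|}$ in the original constants both disappear. One further line sharpens the policy bound.

## 2 Preliminaries and Related Work

### 2.1 Notation

**The MDP Model.** Fix finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, an initial law $\rho$ and a discount $\gamma\in(0,1)$. Policies are stationary and give every action positive probability. The reward $r_\theta(s,a)$ has parameter $\theta\in\mathbb R^d$, and a trajectory $\tau$ has return $R(\tau;\theta)=\sum_{t\ge0}\gamma^t r_\theta(s_t,a_t)$.

For $W:\mathcal S\to\mathbb R$, write $PW(s,a)=\sum_{s'}P(s'|s,a)W(s')$ and $W(\rho)=\sum_s\rho(s)W(s)$. For $c:\mathcal S\times\mathcal A\to\mathbb R$, write

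$$J^\pi[c](s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t c(s_t,a_t)\,\Big|\,s_0=s\Big].$$

The map $J^\pi$ is linear and monotone, and $J^\pi[1]=1/(1-\gamma)$. Telescoping the sum gives

$$J^\pi[W-\gamma PW]=W. \tag{1}$$

**Soft Values.** Fix a reference policy $\pi^{\rm ref}$ and a temperature $\beta>0$. Measured in units of $\beta$, the regularized values of $\pi$ are

$$V^\pi_\theta=J^\pi\big[r_\theta/\beta-\log(\pi/\pi^{\rm ref})\big],\qquad Q^\pi_\theta=r_\theta/\beta+\gamma PV^\pi_\theta. \tag{2}$$

The map $W\mapsto\log\sum_a\pi^{\rm ref}\exp(r_\theta/\beta+\gamma PW)$ is monotone, and adding a constant $c$ to $W$ adds $\gamma c$ to its image. It is therefore a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $V_\theta$ be its fixed point. The fixed-point equation says that

$$\log(\pi_\theta/\pi^{\rm ref})=r_\theta/\beta+\gamma PV_\theta-V_\theta \tag{3}$$

defines a policy $\pi_\theta$. This is the usual soft-optimal policy, and Lemma 3.1 confirms its optimality.

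**Human Feedback Data.** Demonstrations come from a law $\mathcal D$ on trajectories of this MDP: $s_0\sim\rho$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$ given $(s_t,a_t)$. The expert's actions are unrestricted. Preferences come from an arbitrary law $\mathcal P$ on pairs $(\tau^W,\tau^L)$, where $\tau^W$ is the preferred trajectory.

### 2.2 Convergence of Single-Loop Reward Learning

The analysis of Li et al. (2024) follows that of maximum-likelihood inverse reinforcement learning (Zeng et al., 2022a,b). Its perturbation bound for visitation measures comes from Xu et al. (2020). Renard et al. (2024) treat linear rewards by a regret argument. Yang et al. (2024) establish smoothness for general bi-level reinforcement learning through recursions for value gradients. Both papers contain policy perturbation bounds that need no mixing, so it is not surprising that ergodicity can be dropped. The proof below uses no perturbation bound of this kind. Shen et al. (2024) use the value gap as a penalty and differentiate it, whereas we need only its size.

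### 2.3 Sources of the Ingredients

Identity (1) is potential-based shaping (Ng et al., 1999). The expression of the gap as a sum of KL divergences is the soft suboptimality lemma of Mei et al. (2020, Lemma 26). Writing the likelihood as expert return minus optimal value follows Zeng et al. (2022a). The monotonicity, linear convergence and local quadratic convergence of soft policy iteration are known (Haarnoja et al., 2018; Geist et al., 2019; Cen et al., 2022). Our policy bound uses the same contraction-plus-drift recursion as Zeng et al. (2022b) and Li et al. (2024).

Devolder et al. (2014) showed that an approximate inner solution gives a two-sided quadratic model of an outer objective. Dvurechensky (2017) developed this for nonconvex objectives with a uniformly concave inner problem. The final summation is the standard one (Ghadimi and Lan, 2013). What we add is that the gap identity supplies such a model for AIHF, and that this model does all the work at the upper level. Every ingredient is proved here.

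## 3 AIHF and Its Suboptimality Gap

### 3.1 The Formulation

Let $\varphi(x)=-\log(1+e^{-x})$ be the log-sigmoid, and let $w_1\ge0$. AIHF maximizes

$$L(\theta)=w_1\,\mathbb E_{\mathcal D}\Big[\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t|s_t)\Big]+\mathbb E_{\mathcal P}\Big[\varphi\big(R(\tau^W;\theta)-R(\tau^L;\theta)\big)\Big]. \tag{4}$$

Both terms are log-likelihoods, so $L\le0$. We keep only the second of the two assumptions of Li et al.

**Assumption 1.** For every $(s,a)$, the gradient $\nabla_\theta r_\theta(s,a)$ has norm at most $L_r$ and is $L_g$-Lipschitz in $\theta$.

For a sample $\xi=(\tau^E,\tau^A,\tau^W,\tau^L)$, set

$$f(\theta;\xi)=\frac{w_1}{\beta}\big(R(\tau^E;\theta)-R(\tau^A;\theta)\big)+\varphi\big(R(\tau^W;\theta)-R(\tau^L;\theta)\big). \tag{5}$$

Let $F_\pi(\theta)=\mathbb E f(\theta;\xi)$, where $\tau^E\sim\mathcal D$, $(\tau^W,\tau^L)\sim\mathcal P$, and $\tau^A$ follows $\pi$ from $s_0\sim\rho$.

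A difference of two returns has a gradient that is bounded by $2L_r/(1-\gamma)$ and is $2L_g/(1-\gamma)$-Lipschitz. Also $|\varphi'|\le1$ and $|\varphi''|\le1/4$. By the chain rule, $\nabla f$ and $\nabla F_\pi=\mathbb E\nabla f$ are bounded by $G$ and are $M$-Lipschitz, where

$$G=\frac{2(1+w_1/\beta)L_r}{1-\gamma},\qquad M=\frac{2(1+w_1/\beta)L_g}{1-\gamma}+\frac{L_r^2}{(1-\gamma)^2}.$$

### 3.2 Why Does the Gap Suffice?

Define the gap, the policy error and a Lipschitz constant by

$$D^\pi_\theta=V_\theta-V^\pi_\theta,\qquad \delta(\pi,\theta)=\|\log\pi-\log\pi_\theta\|_\infty,\qquad \ell=\frac{2L_r}{\beta(1-\gamma)}.$$

**Lemma 3.1.** *Under Assumption 1, the following hold for every policy $\pi$.*

*(i) $D^\pi_\theta=J^\pi[\log(\pi/\pi_\theta)]$, and $0\le D^\pi_\theta\le\delta(\pi,\theta)^2/(1-\gamma)$.*

*(ii) The maps $\theta\mapsto D^\pi_\theta$ and $\theta\mapsto\log\pi_\theta$ are $\ell$-Lipschitz in $\|\cdot\|_\infty$.*

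*(iii) $L(\theta)=F_\pi(\theta)-w_1D^\pi_\theta(\rho)+c_\pi$, where $c_\pi$ does not depend on $\theta$.*

The proof is in Appendix A.1. By (iii), all the implicit dependence of $L$ on $\theta$ lies in the gap. By (i) and (ii), the gap is of second order in the policy error and the parameter step together.

## 4 Convergence of the AIHF Algorithm

The algorithm alternates two steps, and each needs one lemma.

**Policy Alignment Step.** Given $\pi$ and $\theta$, one step of soft policy iteration returns

$$\pi^+(a|s)\propto\pi^{\rm ref}(a|s)\exp Q^\pi_\theta(s,a). \tag{6}$$

**Lemma 4.1.** *Both $\delta(\pi^+,\theta)$ and $\|D^{\pi^+}_\theta\|_\infty$ are at most $\gamma\|D^\pi_\theta\|_\infty$.*

**Reward Alignment Step.** The parameter moves along a sample of $\nabla F_{\pi^+}$. The next lemma compares this direction with the true objective. Put $C=M/2+w_1(1+\ell^2)/(1-\gamma)$.

**Lemma 4.2.** *Under Assumption 1, for every policy $\pi$ and all $\theta,h\in\mathbb R^d$,*

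$$\big|L(\theta+h)-L(\theta)-\langle\nabla F_\pi(\theta),h\rangle\big|\le C\big(\|h\|^2+\delta(\pi,\theta)^2\big). \tag{7}$$

*In particular, $L$ is differentiable, $\nabla L(\theta)=\nabla F_\pi(\theta)|_{\pi=\pi_\theta}$, and $\|\nabla L\|\le G$.*

> **Algorithm 1: AIHF (Li et al., 2024).** Choose $\theta_0$, a policy $\pi_0$ and a stepsize $\alpha>0$. For $k=0,\dots,K-1$:
>
> 1. Obtain $\pi_{k+1}$ from $(\pi_k,\theta_k)$ by (6).
> 2. Draw a fresh sample $\xi_k$ with $\tau^E\sim\mathcal D$, $\tau^A\sim\pi_{k+1}$ and $(\tau^W,\tau^L)\sim\mathcal P$.
> 3. Set $g_k=\nabla f(\theta_k;\xi_k)$ and $\theta_{k+1}=\theta_k+\alpha g_k$.

**Theorem 4.1.** *Let Assumption 1 hold, and put $u_0=\|D^{\pi_0}_{\theta_0}\|_\infty$ and $B=\ell G/(1-\gamma)$. For every $\alpha>0$ and $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty\le\frac{u_0}{(1-\gamma)K}+B\alpha, \tag{8a}$$

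$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla L(\theta_k)\|^2\le\frac{|L(\theta_0)|+2Cu_0^2/(1-\gamma^2)}{\alpha K}+C(2B^2+3G^2)\,\alpha. \tag{8b}$$

*For $\alpha=\alpha_0K^{-\sigma}$ with $\alpha_0>0$ and $\sigma\in(0,1)$, these bounds are $\mathcal O(K^{-1})+\mathcal O(K^{-\sigma})$ and $\mathcal O(K^{-1+\sigma})+\mathcal O(K^{-\sigma})$, respectively. Both are $\mathcal O(K^{-1/2})$ at $\sigma=1/2$.*

These are conclusions (20a) and (20b) of Li et al. The two lemmas and the theorem are proved in Appendices A.2–A.4.

**Discussion.** The setting above is the one in which Li et al. prove their theorem. Three details deserve mention.

- *The policy step.* Their pseudocode names a generic reinforcement learning subroutine. Their proof specifies it as (6), and so do we.
- *The temperature.* Their convergence proof is written for $\beta=1$, where $g_k$ is exactly their estimator (19). For other $\beta$, the factor $1/\beta$ in (5) is the one derived in their appendix. Omitting it amounts to replacing $w_1$ by $\beta w_1$ in (4).
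- *The demonstrations.* Their gradient formula is derived for demonstrations that follow $\rho$ and $P$. This includes any finite dataset when transitions are deterministic and $\rho$ is its empirical initial law. For finite datasets under random transitions, the likelihood has an extra term (Zeng et al., 2022a; Schlaginhaufen and Kamgarpour, 2026). Appendix A.5 shows that (8b) can then fail.

## 5 Conclusion

The finite-time guarantee for AIHF follows from two properties of the suboptimality gap: a policy step contracts it, and it is quadratic in the policy error. Because no mixing is needed, the result also covers text generation of bounded length, modeled with a zero-reward absorbing state. That chain is not irreducible, so the original ergodicity assumption excludes it. As in the original analysis, policy evaluation is exact.

## References

- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4), 2022.
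- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.
- P. Dvurechensky. Gradient method with inexact oracle for composite non-convex optimization. arXiv:1703.09180, 2017.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
- T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018.
- C. Li, S. Zeng, Z. Liao, J. Li, D. Kang, A. Garcia and M. Hong. Learning reward and policy jointly from demonstration and preference improves alignment. arXiv:2406.06874, 2024.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
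- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
- T. Renard, A. Schlaginhaufen, T. Ni and M. Kamgarpour. Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm. arXiv:2403.16829, 2024.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- H. Shen, Z. Yang and T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. arXiv:2402.06886, 2024.
- T. Xu, Z. Wang and Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. *NeurIPS*, 2020.
- Y. Yang, B. Gao and Y. Yuan. Bilevel reinforcement learning via the development of hyper-gradient without lower-level convexity. arXiv:2405.19697, 2024.
- S. Zeng, M. Hong and A. Garcia. Structural estimation of Markov decision processes in high-dimensional state space with finite-time guarantees. arXiv:2210.01282, 2022a.
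- S. Zeng, C. Li, A. Garcia and M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*, 2022b.

## A Appendix

### A.1 Proof of Lemma 3.1

(i) Apply $J^\pi$ to (3) and use (1). This gives, for every $\pi$,

$$V_\theta=J^\pi\big[r_\theta/\beta-\log(\pi_\theta/\pi^{\rm ref})\big]. \tag{9}$$

Subtracting $V^\pi_\theta$ in (2) gives $D^\pi_\theta=J^\pi[\log(\pi/\pi_\theta)]$. This is the expected discounted sum of $\mathrm{KL}(\pi(\cdot|s_t)\,\|\,\pi_\theta(\cdot|s_t))$. The bounds follow because, for positive probability vectors $p,q$ and $x=\log(p/q)$,

$$0\le\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_a(p_a-q_a)x_a\le\|x\|_\infty^2.$$

The last step uses $|p_a-q_a|=(p_a+q_a)\tanh(|x_a|/2)\le(p_a+q_a)|x_a|/2$.

(ii) By (2), each $V^\pi_\theta(s)$ is $\ell/2$-Lipschitz in $\theta$. By (i), $V_\theta(s)=\max_\pi V^\pi_\theta(s)$, with the maximum attained at $\pi_\theta$. So $V_\theta(s)$ is $\ell/2$-Lipschitz too, and $D^\pi_\theta$ is $\ell$-Lipschitz. The three terms on the right of (3) have Lipschitz constants $(1-\gamma)\ell/2$, $\gamma\ell/2$ and $\ell/2$, which sum to $\ell$.

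(iii) The telescoping in (1) uses only the transition law, so (9) also holds along demonstrations, with $V_\theta(\rho)$ on the left. Writing $\doteq$ for equality up to terms independent of $\theta$, we get

$$\mathbb E_{\mathcal D}\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t|s_t)\doteq\frac{\mathbb E R(\tau^E;\theta)}{\beta}-V_\theta(\rho)\doteq\frac{\mathbb E[R(\tau^E;\theta)-R(\tau^A;\theta)]}{\beta}-D^\pi_\theta(\rho).$$

The second step uses $V_\theta=V^\pi_\theta+D^\pi_\theta$ and (2). Multiply by $w_1$ and add the preference term. ∎

### A.2 Proof of Lemma 4.1

Write $D=D^\pi_\theta\ge0$ and $u=\|D\|_\infty$. Substituting $V^\pi_\theta=V_\theta-D$ into (6) and using (3) gives $\pi^+\propto\pi_\theta e^{-\gamma PD}$. That is,

$$\log(\pi^+/\pi_\theta)=z-\gamma PD,\qquad z(s)=-\log\sum_a\pi_\theta(a|s)e^{-\gamma PD(s,a)}. \tag{10}$$

Both $z$ and $\gamma PD$ take values in $[0,\gamma u]$, so $\delta(\pi^+,\theta)\le\gamma u$.

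Next, split off the first step in $D=J^\pi[\log(\pi/\pi_\theta)]$ and use (10). At each state,

$$D=\sum_a\pi\,\big[\log(\pi/\pi_\theta)+\gamma PD\big]=\mathrm{KL}(\pi\|\pi^+)+z\ge z.$$

Hence $\log(\pi^+/\pi_\theta)\le z-\gamma Pz$. Applying $J^{\pi^+}$ and (1) gives $0\le D^{\pi^+}_\theta\le z\le\gamma u$. ∎

### A.3 Proof of Lemma 4.2

By Lemma 3.1(iii), the expression inside the absolute value in (7) equals

$$\big[F_\pi(\theta+h)-F_\pi(\theta)-\langle\nabla F_\pi(\theta),h\rangle\big]-w_1\big[D^\pi_{\theta+h}(\rho)-D^\pi_\theta(\rho)\big].$$

The first bracket has absolute value at most $M\|h\|^2/2$. Let $\delta=\delta(\pi,\theta)$. By Lemma 3.1(i) and (ii), both gaps in the second bracket lie between $0$ and

$$\frac{(\delta+\ell\|h\|)^2}{1-\gamma}\le\frac{(1+\ell^2)(\delta^2+\|h\|^2)}{1-\gamma}.$$

This proves (7). For $\pi=\pi_\theta$, the right side of (7) is $C\|h\|^2$, so $L$ is differentiable at $\theta$ with the stated gradient. ∎

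### A.4 Proof of Theorem 4.1

#### A.4.1 Proof of (8a)

Let $u_k=\|D^{\pi_k}_{\theta_k}\|_\infty$ and $\delta_k=\delta(\pi_{k+1},\theta_k)$. Since $\|\theta_{k+1}-\theta_k\|\le G\alpha$, Lemmas 4.1 and 3.1(ii) give $\delta_k\le\gamma u_k$ and $u_{k+1}\le\gamma u_k+\ell G\alpha$. Thus, on every sample path,

$$\delta_k\le u_k\le\gamma^ku_0+B\alpha. \tag{11}$$

Averaging over $k$ proves (8a).

#### A.4.2 Proof of (8b)

Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These samples determine $\theta_k$ and $\pi_{k+1}$. Put $v=\nabla L(\theta_k)$ and $b=\mathbb E_kg_k=\nabla F_{\pi_{k+1}}(\theta_k)$, and recall that $\|v\|,\|g_k\|\le G$. Apply (7) three times at $\theta_k$:

$$\begin{aligned}
\mathbb E_kL(\theta_{k+1})-L(\theta_k)
&\ge\alpha\langle v,b\rangle-CG^2\alpha^2 &&(\pi=\pi_{\theta_k},\ h=\alpha g_k)\\
&\ge L(\theta_k+\alpha v)-L(\theta_k)-C\delta_k^2-2CG^2\alpha^2 &&(\pi=\pi_{k+1},\ h=\alpha v)\\
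&\ge\alpha\|v\|^2-C\delta_k^2-3CG^2\alpha^2 &&(\pi=\pi_{\theta_k},\ h=\alpha v).
\end{aligned}$$

Take expectations and sum over $k<K$. The left side telescopes to at most $|L(\theta_0)|$, because $L\le0$. By (11),

$$\sum_{k<K}\delta_k^2\le\frac{2u_0^2}{1-\gamma^2}+2KB^2\alpha^2.$$

Dividing by $\alpha K$ proves (8b). ∎

### A.5 Two Complements

Neither of the following is needed for the theorem.

**A Faster Policy Rate.** For $k\ge1$, Lemmas 4.1 and 3.1(ii) give $\delta(\pi_k,\theta_k)\le\gamma u_{k-1}+\ell G\alpha$. Lemma 3.1(i) and (11) then yield

$$\delta_k\le u_k\le\frac{(\gamma u_{k-1}+\ell G\alpha)^2}{1-\gamma}\le\frac{(\gamma^ku_0+B\alpha)^2}{1-\gamma}.$$

So for $\alpha=\alpha_0K^{-\sigma}$, the left side of (8a) is $\mathcal O(K^{-1})+\mathcal O(K^{-2\sigma})$. This is $\mathcal O(K^{-1})$ at $\sigma=1/2$.

**The Condition on Demonstrations Cannot Be Dropped.** Take $\mathcal S=\mathcal A=\{0,1\}$ and $s_0=1$, with every next state uniform, so that the chain is ergodic under every policy. Let $\gamma=1/2$, $\beta=w_1=1$, $\pi^{\rm ref}$ be uniform, and $r_\theta(s,a)=\theta s(4+a)$. Let $\tau^W=\tau^L$. Let $\mathcal D$ be the single trajectory that stays at $(s,a)=(1,0)$, whose empirical transitions differ from $P$.

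Up to a constant, $L(\theta)=-2\log(1+e^\theta)$, so $|L'(\theta)|\ge1$ for $\theta\ge0$. The estimator is $g_k=8-\sum_t2^{-t}s_t(4+a_t)$, evaluated along $\tau^A$. It satisfies $g_k\le8$ and $\mathbb E_kg_k\ge8-5\cdot\frac32=\frac12$. Starting from $\theta_0=0$, we have $\theta_k\le8k\alpha$ and $\mathbb E\theta_k\ge k\alpha/2$, which forces $\Pr(\theta_k\ge0)\ge1/16$. The left side of (8b) is therefore at least $1/16$ for every $K$ and $\alpha$.
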